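# Wavelet Least Squares for Additive Regression under Arbitrary Designs: Sharp Worst-Case Rates and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares estimates an additive regression function at a univariate rate when the design density is bounded above and below, or when the fit is truncated. We determine what happens without these safeguards.

We consider a fixed number $p$ of covariates with an arbitrary joint law, Hölder components of order $s\in(0,1]$, and Gaussian noise. For Haar wavelets, the best worst-case squared $\mathbb L_2$ risk of untruncated least squares is of order $n^{-2s/(2s+1)}$ for $p=1$. For $p=2$ it is $(n\log n)^{-s/(s+1)}$ if $s>1/2$ and $n^{-2s/3}$ if $s\le 1/2$. For every $p\ge3$ it is $(\log n)^{-2s}$. No data-driven choice of the resolution level or of the least squares solution improves these rates. We also give two-sided risk bounds for truncated fits, with Haar or continuous compactly supported scaling functions.

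The case $p=2$ rests on a result about random graphs. In any multigraph on $N$ vertices with independent Poisson edge counts, with high probability all finite effective resistances are $O(N/\log N)$. Finally, we construct one design with three uniform marginals on which wavelet and spline least squares, with $n^a$ basis functions per covariate and $0<a<1$, has a loss exponential in a power of $n$.

## 1 Introduction

The main argument for additive models is Stone's dimensionality reduction principle [1]: a sum of $p$ smooth univariate functions can be estimated at the rate of a single one. Schnaidt Grez and Vidakovic [2] studied this principle for least squares on periodic wavelet spaces with a random design. Their guarantees concern the fit truncated at a level $\beta_n$. They also report abnormally large coefficients where the design is sparse, and they suggest transforming the marginals and tuning $\beta_n$.

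Truncation has a cost. It requires a bound on the regression function, and the truncated fit is no longer additive. It is therefore natural to ask whether ordinary additive least squares escapes the curse of dimensionality by itself. With one covariate, the Haar fit is the regressogram, which needs neither truncation nor a design assumption [3, Chapter 4]. With several covariates it is the additive regressogram. This is also the limit of backfitting with bin smoothers [4], and the fixed effects estimator for $p$ factors.

The closest earlier results fall into four groups.

(i) **Regular designs.** Stone [1] and Huang [5] obtain the univariate rate for densities bounded above and below. Wahl [6] works with angle conditions between the component spaces. Ferrere, Gamboa and Loubes [7] treat a growing number of covariates under two-sided density bounds.

(ii) **Truncated least squares.** Györfi et al. [3, Theorem 11.3] give a distribution-free bound with a logarithmic factor. Mourtada, Vaškevičius and Zhivotovskiy [8] remove that factor by a leave-one-out argument in the manner of Forster and Warmuth [9]. We use their argument at points of low leverage.

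(iii) **Failures of linear fits.** An example of Devroye [3, Problem 10.3] shows that piecewise linear least squares can have infinite risk. Shamir [10] and Vaškevičius and Zhivotovskiy [11] give lower bounds for linear predictors with general features. We borrow from these works the use of rare covariate values at which the fit extrapolates.

(iv) **Networks and tables.** For a given two-way layout, variances of least squares contrasts are effective resistances (Tjur [12]; see also Jochmans and Weidner [13]). Three-way tables are known to encode general linear systems [14], and zero-one matrices can be very ill conditioned [15].

These results do not give the distribution-free risk of the additive regressogram. In this paper we find its exact rate for every $p$ and every $s\in(0,1]$, and the dimensionality reduction principle fails. With two covariates, imposing a *correct* additive structure gains at most a logarithmic factor over the unrestricted regressogram. With three, it loses every polynomial rate.

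### 1.1 About the scaling functions

We take $\phi$ to be either the Haar function $\mathbf 1_{[0,1)}$ or a continuous function supported in $[0,L]$, with $L$ an integer and $\sum_k\phi(x-k)=1$. In the Haar case $L=1$. The continuous case includes Daubechies and Coiflet scaling functions, and cardinal B-splines of positive degree.

For $K=2^J$, let $V_J$ be spanned by
$$\phi_{J,k}(x)=\sum_{l\in\mathbb Z}\phi\big(K(x-l)-k\big),\qquad 0\le k<K.$$
This space contains the constants. The intervals $[k/K,(k+1)/K)$ are called *bins*, and products of bins are called *cells*.

## 2 Wavelet-based Estimation without Design Assumptions

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f(X)+\epsilon,\qquad f(x)=\sum_{j=1}^pf_j(x_j).$$
We assume:

**(A1)** The law $\mu$ of $X$ is an arbitrary probability measure on $[0,1)^p$.

**(A2)** Each $f_j$ is 1-periodic, $|f_j|\le1$, and $|f_j(x)-f_j(y)|\le|x-y|^s$, for a fixed $s\in(0,1]$.

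**(A3)** $\epsilon$ is standard normal and independent of $X$.

Let $\mathcal F_K$ be the space of sums $\sum_ju_j(x_j)$ with $u_j\in V_J$. We write $\|g\|_\mu^2=\int g^2d\mu$. Positive constants $c,C,K_*$ depend only on $p,s,\phi$ and may change from line to line.

#### Remarks

(i) The upper bounds use only that $\epsilon$ has mean zero and variance one.

(ii) Under (A1) the components need not be identifiable. We measure only the error in their sum.

## 3 Least Squares under Arbitrary Designs

### 3.1 Least squares problem formulation

Let $b(x)\in\mathbb R^{pK}$ have entries $\phi_{J,k}(x_j)$, and let $B$ have rows $b(X_i)^T$. A *least squares solution* is a minimizer of $\sum_i(Y_i-g(X_i))^2$ over $g\in\mathcal F_K$. The matrix $B^TB$ is singular for $p\ge2$, so our default solution is
$$\hat f_K(x)=b(x)^TB^+\mathbf Y,$$
where $B^+$ is the Moore–Penrose inverse. Let $T_\beta$ denote truncation to $[-\beta,\beta]$, so that $\beta=\infty$ means no truncation. Define
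$$\mathcal R(n,K,\beta)=\sup_{\mu,f}\ \mathbb E\|T_\beta\hat f_K-f\|_\mu^2,$$
where the supremum is over (A1) and (A2).

### 3.2 Risk at a given resolution

#### Theorem 1: Worst-case risk

*For $K_*\le K\le n/\log n$ and $p\le\beta\le\infty$,*
$$c\Big[K^{-2s}+\frac Kn\min\{\beta^2,\Gamma_-\}\Big]\le\mathcal R(n,K,\beta)\le C\Big[K^{-2s}+\frac Kn\min\{\beta^2,\Gamma_+\}\Big],$$
*where:*

| Basis | $\Gamma_-$ | $\Gamma_+$ |
|---|---|---|
| Haar, $p=1$ | $1$ | $1$ |
| Haar, $p=2$ | $K/\log K+K^{2-2s}$ | $K/\log K+K^{2-2s}$ |
| Haar, $p\ge3$ | $e^{cK}$ | $e^{CK}$ |
| Continuous $\phi$, any $p$ | $\infty$ | $\infty$ |

*The lower bound holds for every measurable choice of least squares solution.*

The proof is in Appendices C and D.

#### Remarks and comments

(i) The second and third rows are the new cases. The first row is classical. The last combines the argument of [8] with a version of Devroye's example, and shows that among these bases only Haar can have finite worst-case risk without truncation.

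(ii) Take Haar wavelets, $p=2$, $s>1/2$ and $K$ in the stated range. The untruncated risk tends to zero if and only if $K\to\infty$ and $K^2=o(n\log n)$.

(iii) With $\beta=p$, the theorem gives the minimax rate $n^{-2s/(2s+1)}$. The choice $\beta_n\asymp\sqrt{\log n}$ of [2] gives exactly $(\log n/n)^{2s/(2s+1)}$ at the best $K$ in the stated range, except in the univariate Haar case. The logarithm caused by that choice is therefore real.

### 3.3 Optimal choice of the resolution level

A *least squares procedure* is a measurable rule that uses the sample to choose a level $\hat J\ge0$ and a least squares solution $\hat f$ at that level. It does not truncate. Cross-validation and information criteria give examples.

#### Theorem 2: The best rate of additive least squares

*For the Haar basis, as $n\to\infty$,*
$$
\inf_{\hat f}\ \sup_{\mu,f}\ \mathbb E\|\hat f-f\|_\mu^2\asymp
\begin{cases}
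n^{-2s/(2s+1)},&p=1,\\
(n\log n)^{-s/(s+1)},&p=2,\ 1/2<s\le1,\\
n^{-2s/3},&p=2,\ 0<s\le1/2,\\
(\log n)^{-2s},&p\ge3.
\end{cases}
$$
*The infimum is over all least squares procedures. Each rate is attained by $\hat f_K$ with a deterministic $K$.*

The proof is in Appendix E.

#### Remarks

(i) The regressogram on all $K^p$ cells ignores additivity and attains $n^{-2s/(2s+p)}$ for every design, by the proof of [3, Theorem 4.3]. In the worst case, the additive fit is better by only a logarithmic factor when $p=2$ and $s>1/2$. It is polynomially worse when $p=2$ and $s<1/2$, and when $p\ge3$.

(ii) The curse belongs to the estimator and not to the model, since truncation at $\beta=p$ removes it.

### 3.4 Divergence under a fixed design

The designs used above are discrete and depend on $n$. The failure with three covariates needs neither feature.

#### Theorem 3: Divergence with uniform marginals or a bounded density

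*There are two laws on $[0,1)^3$, one with uniform marginals and one with a bounded density, each with the following property. Let $\phi$ be as in Section 1.1, let $f$ satisfy (A2), and let $n^a\le K_n\le n^{1-a}$ for some $a>0$. Then any measurable choice $\hat f$ of least squares solution in $\mathcal F_{K_n}$ satisfies*
$$\mathbb P\big\{\|\hat f-f\|_\mu^2\ge\exp(n^{a/9})\big\}\to1 .$$

The proof is in Appendix F. In particular, transforming the marginals to uniformity does not make the fit safe.

### 3.5 Effective resistance in random graphs

A *Poisson multigraph* has independent Poisson numbers of edges between distinct pairs of vertices, with arbitrary means. Give every edge unit resistance. Let $D$ be the largest effective resistance between two vertices of the same component.

#### Theorem 4: Resistance diameter

*For all $N$ larger than an absolute constant, every Poisson multigraph on $N$ vertices satisfies*
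$$\mathbb P\{D>100\,N/\log N\}\le\exp(-N^{1/20}).$$

The proof is in Appendix B. The order is sharp: a path whose edge counts have mean $2\log N$ is connected with high probability and has resistance of order $N/\log N$. A deterministic path has $D=N-1$. The theorem says that no choice of sampling intensities is likely to produce a network that fragile.

## 4 Conclusions and Discussion

Without design assumptions or truncation, Haar least squares behaves in three different ways. With one covariate, errors stay in their bins. With two, they accumulate along paths, at a rate controlled by Theorem 4. With three, they can be doubled at each step of a chain.

These are worst-case statements, and the large errors occur on sets of expected probability $O(K/n)$. They concern exact least squares, not penalized or constrained fits. For $p\ge3$ we have not matched the constants in the exponents of Theorem 1, although this does not affect the rate in Theorem 2.

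## References

[1] C. J. Stone. Additive regression and other nonparametric models. *Ann. Statist.* 13 (1985).

[2] G. A. Schnaidt Grez and B. Vidakovic. Least squares wavelet-based estimation for additive regression models using non equally-spaced designs. arXiv:1804.03015.

[3] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[4] A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.* 17 (1989).

[5] J. Z. Huang. Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* 26 (1998).

[6] M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[7] B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[8] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

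[9] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64 (2002).

[10] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* 16 (2015).

[11] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29 (2023).

[12] T. Tjur. Block designs and electrical networks. *Ann. Statist.* 19 (1991).

[13] K. Jochmans and M. Weidner. Fixed-effect regressions on network data. *Econometrica* 87 (2019).

[14] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17 (2006).

[15] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79 (1997).

[16] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

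[17] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990).

[18] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982).

## Appendix A. Previous theorems and definitions

### A.1 Electrical networks [16, Chapter 2]

Let $R(z,U)$ be the effective resistance between a vertex $z$ and a set $U$ whose vertices are identified. We use the following facts.

- *Thomson's principle.* $R(z,U)$ is the least value of $\sum_e\theta(e)^2$ over unit flows $\theta$ from $U$ to $z$. In particular, adding edges cannot increase it.
- *Dirichlet's principle.* If $\chi=0$ on $U$, then $\sum_e(\nabla\chi(e))^2\ge\chi(z)^2/R(z,U)$.
- *Reciprocity.* With $u$ grounded, the potential at $x$ of a unit current entering at $z$ is symmetric in $x$ and $z$. By the maximum principle it is at most $R(x,u)$.

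### A.2 Leverage [8, 9]

Put
$$v(x)=\sup_{g\in\mathcal F_K}\frac{g(x)^2}{\sum_{i\le n}g(X_i)^2}\in[0,\infty],\qquad 0/0=0. \tag{1}$$
Then $v(x)<\infty$ exactly when $b(x)$ is in the row space of $B$. In that case every least squares solution has value $w^T\mathbf Y$ at $x$, where $w=(B^+)^Tb(x)$ and $|w|^2=v(x)$. Moreover, adding an observation $(x,y)$ and refitting leaves the residual $(y-w^T\mathbf Y)/(1+v(x))$ at $x$.

Let $X$ be a new draw from $\mu$. Its leverage among the $n+1$ points is $v(X)/(1+v(X))$, read as $1$ if $v(X)=\infty$. Leverages are exchangeable and sum to at most $pK$, so
$$\mathbb E\frac{v(X)}{1+v(X)}\le\frac{pK}{n+1}. \tag{2}$$

### A.3 Least squares as an average of interpolants [17]

If $B$ has rank $r\ge1$, then
$$B^+y=\sum_I\pi_IB_I^+y_I. \tag{3}$$
The sum is over sets $I$ of $r$ linearly independent rows, and the weights $\pi_I\propto\det(B_IB_I^T)$ sum to one. This is the full-rank formula of [17], applied in orthonormal coordinates of the row space.

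## Appendix B. Proof of Theorem 4

We explore a component in stages, each of which adds at most $3$ to the resistance. A stage that uses few vertices exposes a small cut. A state that is likely to expose a small cut is also not too unlikely to end the exploration, and that can happen only rarely.

Write $\partial S$ for the number of edges with exactly one endpoint in $S$.

#### Lemma 1

*(a) If $u\in U$, and $z$ and $U$ lie in the component of $u$, then*
$$R(z,u)\le\max_{x\in U}R(x,u)+R(z,U).$$

*(b) Let $U,W,Z$ be disjoint. Suppose there are $k\ge1$ edge-disjoint paths from $U$ to $Z$ with all interior vertices in $W$. Then some $z\in Z$ has $R(z,U)\le1+|W|/k$.*

*Proof.* (a) Put $t=\max_{x\in U}R(x,u)$. Let $\varphi$ be the potential of the unit current from $z$ to $u$, with $\varphi(u)=0$. By reciprocity, $\chi=(\varphi-t)_+$ vanishes on $U$. We may assume $\chi(z)>0$. Then
$$\frac{\chi(z)^2}{R(z,U)}\le\sum_e(\nabla\chi)^2\le\sum_e\nabla\chi\,\nabla\varphi=\chi(z).$$
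Since $\chi(z)=R(z,u)-t$, the claim follows.

(b) Orient the paths towards $Z$, and delete directed cycles from their union. In the resulting acyclic graph, let $k_y$ be the in-degree of $y$. It equals the out-degree for $y\in W$, and $\sum_{z\in Z}k_z=k$.

From $z\in Z$ with $k_z\ge1$, walk backwards to $U$, choosing an incoming edge uniformly at each step. The probability $\theta_z(e)$ of using $e$ defines a unit flow from $U$ to $z$. If $e$ enters $y$, then $\theta_z(e)\le1/k_y$.

Now choose $z$ with probability $k_z/k$. By induction in reverse topological order, each $y\in W\cup Z$ is visited with probability $k_y/k$. Hence each edge is used with probability $1/k$, and
$$\sum_z\frac{k_z}k\sum_e\theta_z(e)^2\le\frac1k\,\#\{y\in W\cup Z:k_y\ge1\}\le\frac{|W|+k}k.$$
Apply Thomson's principle. ∎

#### Lemma 2

*Let $H$ be a Poisson multigraph with root $o$, and let $\mathcal C$ be the component of $o$. For an integer $m\ge1$, let $F$ be the event that some $S\ni o$ induces a connected subgraph and has $|S|\le m+1$ and $\partial S\le m$. For every $\Lambda>0$,*
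$$\mathbb P(F)\le e^\Lambda\,\mathbb P\{|\mathcal C|\le m+1\}+8^me^{-\Lambda/4}.$$

*Proof.* Sums below run over $S\ni o$ with $|S|\le m+1$. Let $q_S$ be the probability that $S$ induces a connected subgraph. This event is independent of the Poisson variable $\partial S$, whose mean we call $\Lambda_S$.

Since $\mathbb P\{\mathcal C=S\}=q_Se^{-\Lambda_S}$, we have
$$\sum_{\Lambda_S\le\Lambda}q_S\le e^\Lambda\,\mathbb P\{|\mathcal C|\le m+1\}.$$
For $\Lambda_S>\Lambda$, Markov's inequality gives
$$\mathbb P\{\partial S\le m\}\le4^m\,\mathbb E\,4^{-\partial S}=4^me^{-3\Lambda_S/4}\le4^me^{-\Lambda/4}e^{-\Lambda_S/2}.$$

Retain each edge of $H$ independently with probability $1/2$. A given spanning tree of $S$ survives with probability at least $2^{-m}$. So the component of $o$ in the thinned graph equals $S$ with probability at least $2^{-m}q_Se^{-\Lambda_S/2}$. These events are disjoint, whence $\sum_Sq_Se^{-\Lambda_S/2}\le2^m$. A union bound completes the proof. ∎

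#### Part 1: The exploration

Fix a vertex $u$, with component $\mathcal C(u)$. To *process* a vertex is to reveal all its incident edges. Start with $U_0=\{u\}$. Stage $t$ runs as follows.

1. Process all unprocessed vertices of $U_t$.
2. While some unprocessed $z$ has $R(z,U_t)\le2$ in the revealed graph, process the first such $z$ in a fixed order. Let $W_t$ be the set processed in this step.
3. Let $Z_t$ be the set of unprocessed neighbours of processed vertices, and put $U_{t+1}=U_t\cup W_t\cup Z_t$. Stop if $Z_t$ is empty.

At termination $U_{t+1}=\mathcal C(u)$. Every $z\in U_{t+1}$ has $R(z,U_t)\le3$ in the full graph. By Lemma 1(a),
$$\max_{z\in\mathcal C(u)}R(z,u)\le3\times(\text{number of stages}). \tag{4}$$

We claim that each stage has a set $S$ with
$$U_t\subset S\subset U_t\cup W_t,\qquad\partial S\le|W_t|. \tag{5}$$
If $Z_t$ is empty, take $S=U_t\cup W_t$. Otherwise, every $z\in Z_t$ has $R(z,U_t)>2$ in the revealed graph. By Lemma 1(b), that graph has fewer than $|W_t|$ edge-disjoint paths from $U_t$ to $Z_t$. Menger's theorem gives (5), because all edges incident to $U_t\cup W_t$ have been revealed.

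We may discard from $S$ the vertices not joined to $U_t$ within $S$. This does not increase $\partial S$.

#### Part 2: Counting the stages

Put $m=\lceil(\log N)/30\rceil$ and $\Lambda=0.8\log N$. Call stage $t$ *short* if $|W_t|\le m$. At most $N/m$ stages are not short.

Let $\mathcal G_t$ be the information revealed before stage $t$. Contract $U_t$ to a root and delete loops. Given $\mathcal G_t$, the result is a Poisson multigraph: processed vertices have no neighbours outside $U_t$, and all pairs without a processed endpoint are unexamined. By (5) and Lemma 2, whenever stage $t$ takes place,
$$\mathbb P\{\text{stage }t\text{ is short}\mid\mathcal G_t\}\le N^{0.8}\,\mathbb P\{|\mathcal C(u)\setminus U_t|\le m\mid\mathcal G_t\}+8N^{-0.13}.$$

The sets $U_t$ increase strictly from stage to stage. Hence there are at most $N$ stages, and $|\mathcal C(u)\setminus U_t|\le m$ holds for at most $m+1$ of them. From any stopping time onwards, the conditional expected number of short stages is therefore at most
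$$(m+1)N^{0.8}+8N^{0.87}\le N^{0.9}$$
for large $N$.

By Markov's inequality, the conditional probability of another $\lceil2N^{0.9}\rceil$ short stages is at most $1/2$. Iterating $\lfloor N^{0.06}\rfloor$ times, there are at most $3N^{0.96}$ short stages, except with probability $2^{-\lfloor N^{0.06}\rfloor}$.

Outside this event, (4) is at most $90N/\log N+9N^{0.96}$. A union bound over $u$ proves the theorem for large $N$. ∎

## Appendix C. Proof of Theorem 1: upper bounds

Let $\theta$ have entries $f_j(k/K)$, and put $g=b^T\theta$ and $r=f-g$. The partition of unity and (A2) give $\|r\|_\infty\le\delta:=CK^{-s}$. Write $\mathbf r=(r(X_i))_{i\le n}$. Since $|f|\le p\le\beta$, truncation never increases the error.

#### Part 1: Points with $v(X)\le1$

At such points,
$$\hat f_K(X)-f(X)=w^T\boldsymbol\epsilon+\big(w^T\mathbf r-r(X)\big).$$
By (2), the noise term contributes $\mathbb E[v(X);v(X)\le1]\le2pK/n$.

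Consider the least squares fit to the values of $r$ at all $n+1$ points. Its residuals are exchangeable and have sum of squares at most $(n+1)\delta^2$. By A.2, $|w^T\mathbf r-r(X)|$ is at most twice the absolute value of the last residual. The total contribution is thus at most $2pK/n+4\delta^2$.

#### Part 2: Points with $v(X)>1$

By (2), this event has probability at most $2pK/n$. Its contribution is at most $8p\beta^2K/n$, which settles the case of continuous $\phi$. It is also at most $\mathbb E[\Xi;v(X)>1]$, where
$$\Xi=\sup_x\mathbb E\big[(\hat f_K(x)-f(x))^2\mid X_1,\dots,X_n\big].$$
We bound $\Xi$ for the Haar basis.

*Case $p=1$.* The fit is a bin average or zero, so $\Xi\le C$.

*Case $p\ge3$.* For each $I$ in (3), the matrix $B_IB_I^T$ is positive definite with integer entries. If its size is $\rho$, it has trace $p\rho$ and determinant at least one. The arithmetic–geometric mean inequality, applied to its other eigenvalues, shows that the smallest is at least $e^{-1}p^{-(\rho-1)}\ge p^{-pK}$. By (3) and convexity,
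$$\mathbb E\big[|B^+\mathbf Y|^2\mid X_1,\dots,X_n\big]\le p^{pK}\,pK\,(p^2+1).$$
Hence $\Xi\le e^{CK}$.

*Case $p=2$.* Change the sign of the second block of coefficients. Then $B$ is the incidence matrix of a multigraph with $N=2K$ vertices, one for each bin of each covariate, and one edge for each observation.

The vector $B^+y$ sums to zero on each component. So $(B^+y)_u$ is the average, over $u'$ in the component of $u$, of
$$(B^+y)_u-(B^+y)_{u'}=\iota_{uu'}^Ty,\qquad\iota_{uu'}=B(B^TB)^+(e_u-e_{u'}).$$
Here $\iota_{uu'}$ is the unit current between $u$ and $u'$, so $|\iota_{uu'}|^2\le D$. A current is acyclic and hence a mixture of simple paths, so $\|\iota_{uu'}\|_1\le N$.

Thus $(B^+\boldsymbol\epsilon)_u$ has conditional variance at most $D$, and $|(B^+\mathbf r)_u|\le N\delta$. The vector $B^+B\theta$ is $\theta$ centred on each component, so its entries are bounded by $2$. Therefore
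$$\Xi\le C(K^{2-2s}+D).$$

It remains to bound $\mathbb E[D;v(X)>1]$. If $n>K^4$, then $D\le N$ gives the bound $CK^2/n\le CK^{-2}$.

Suppose $n\le K^4$. The sample graph is a Poisson multigraph, with means $n\mu(\text{cell})$, conditioned on having $n$ edges. The conditioning event has probability at least $1/(e\sqrt n)$. By Theorem 4,
$$\mathbb E[D;v(X)>1]\le\frac{100N}{\log N}\cdot\frac{4K}n+Ne\sqrt n\exp(-N^{1/20})\le\frac{CK^2}{n\log K}+CK^{-2}.$$
Since $K^{-2}\le K^{-2s}$, the upper bounds follow. ∎

## Appendix D. Proof of Theorem 1: lower bounds

It suffices to obtain the two terms separately. In Parts 1 and 2 all coordinates but the first are constant, so $\mathcal F_K$ restricts to $V_J$.

#### Part 1: The approximation term

Let $\mu$ be uniform on the points $t_l/K$, where $t_l=l/(L+1)$ and $0\le l\le L$. On the first bin, $V_J$ has dimension at most $L$. So there is $\alpha\ne0$ with $\sum_l\alpha_lu(t_l/K)=0$ for all $u\in V_J$.

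Choose a 1-periodic, 1-Lipschitz function $\chi$ with $|\chi|\le1/2$ and $\chi(t_l)=\operatorname{sign}(\alpha_l)/(2L+2)$. Then $f(x)=K^{-s}\chi(Kx_1)$ satisfies (A2). Every $u\in V_J$ differs from $f$ by at least $K^{-s}/(2L+2)$ at one of the atoms, and so does $T_\beta u$. The loss is at least $cK^{-2s}$.

#### Part 2: The first and last rows

Take $f=0$. For Haar and $p=1$, put an atom of mass $1/n$ in each of $K-1$ bins and the remaining mass in the last. Each light atom is observed exactly once with probability at least $c$. This gives $cK/n$.

For continuous $\phi$, the translates of $\phi$ restricted to $[0,1]$ span a space of dimension $\rho$, with $2\le\rho\le L$. Choose points $t_1,\dots,t_{\rho-1},z$ at which interpolation in this space is uniquely solvable. Let $u$ be the element that vanishes at $t_1,\dots,t_{\rho-1}$ and equals $1$ at $z$.

Given $\eta\in(0,1)$, continuity supplies $t_\rho$ with $u(t_\rho)=\eta$. Interpolation at $t_1,\dots,t_\rho$ is uniquely solvable too. The interpolant's value at $z$ gives weight $1/\eta$ to the datum at $t_\rho$.

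Place rescaled copies of these $\rho+1$ points, each of mass $1/n$, in $\lfloor K/L\rfloor-1$ bins spaced $L$ apart. Put the remaining mass in one further bin with the same spacing. Different chosen bins involve disjoint sets of basis functions.

In each copy, with probability at least $c$, every $t_l$ is observed once and $z$ is not observed. Any least squares solution then interpolates, and its value at $z$ is normal with variance at least $\eta^{-2}$. The risk is at least $c(K/n)\min\{\beta^2,\eta^{-2}\}$. Let $\eta\to0$.

#### Part 3: Chains

From here to the end of Appendix E the basis is Haar. Put $z_i=i/K$ and $\psi(t)=\operatorname{dist}(t,\mathbb Z)$. A *chain* with parameters $(K,M,\lambda)$ consists of *core atoms* of mass $\lambda/n$ each and $M$ *probes* of mass $1/(4n)$ each. There are three kinds of core.

- *Plain path* ($p=2$). The atoms are $P_i=(z_{i-1},z_i)$ and $Q_i=(z_i,z_i)$, for $1\le i\le M$.
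- *Shifted path* ($p=2$). The same, except that $P_i=(z_{i-1}+1/(2K),z_i)$.
- *Doubling chain* ($p\ge3$). The atoms are $(z_{e_1},z_{e_2},z_{e_3},z_0,\dots,z_0)$, with $e$ in
$$E_M=\{(0,0,0),(1,0,0)\}\cup\{(i,i,0),\,(i,0,i),\,(i+1,i,i):1\le i<M\}.$$

For $M<l\le2M$, probe $l$ is located at $(z_{\omega_l},z_l,z_0,\dots,z_0)$. We give the $\omega_l$ independent uniform priors on $\{0,M\}$.

The chain occupies the interval $[0,(2M+1)/K)$ in every coordinate. It may be translated by a multiple of $1/K$, and no other atom of the design may have a coordinate in its interval. On the chain we take $f(x)=K^{-s}\psi(Kx_1)$. This function satisfies (A2) and vanishes at both possible positions of every probe.

For any additive $g$, write $g(e)$ for its value at the core atom $e$ of a doubling chain, and put $A_i=g_1(z_i)-g_1(z_0)$. Then
$$
\begin{aligned}
A_1&=g(1,0,0)-g(0,0,0),\\
A_{i+1}&=2A_i+g(i+1,i,i)-g(i,i,0)-g(i,0,i)+g(0,0,0).
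\end{aligned}\tag{6}
$$

Let $n_e$ and $\bar Y_e$ be the count and the mean response at a core atom $e$. For paths, define $\Delta=\sum_i(\bar Y_{Q_i}-\bar Y_{P_i})$. For the doubling chain, define $\Delta$ as the value of $A_M$ given by (6) with $g(e)=\bar Y_e$.

Given the design points, and provided all $n_e\ge1$, the variable $\Delta$ is normal. Its mean is $\xi=-MK^{-s}/2$ for the shifted path and $\xi=0$ otherwise. Its variance satisfies
$$\tau^2=\sum_e1/n_e\ \text{ for paths},\qquad\tau^2\ge4^{M-1}/n_{(1,0,0)}\ \text{ for the doubling chain}. \tag{7}$$

Let $\mathcal E$ be the event that every core atom is observed and at most $M/2$ observations fall on probes. A union bound and Chebyshev's inequality give
$$\mathbb P(\mathcal E^c)\le3Me^{-\lambda}+4/M. \tag{8}$$

#### Lemma 3

*Let $\hat f$ be a least squares solution chosen from the data. Suppose its level is $J=\log_2K$, or, for the plain path and the doubling chain, any level at least $J$. On $\mathcal E$,*
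$$\mathbb E\big[\|T_\beta\hat f-f\|_\mu^2\mid\text{data}\big]\ge\frac M{16n}\min\{\beta^2,\Delta^2/4\},$$
*where the expectation is over the posterior of $\omega$.*

*Proof.* The chain shares no bin with other atoms. Order its core atoms as listed, by increasing $i$, followed by the observed probes. Each uses a bin not used by its predecessors, so the corresponding rows of $B$ are linearly independent. Every least squares solution therefore interpolates the mean responses at these atoms. It follows that $\hat f_1(z_M)-\hat f_1(z_0)=\Delta$.

At least $M/2$ probes are unobserved. For each of them the likelihood does not depend on $\omega_l$, so the posterior of $\omega_l$ is uniform. The values of $\hat f$ at its two possible positions differ by $\Delta$. At one of them, $|T_\beta\hat f|\ge\min\{\beta,|\Delta|/2\}$, while $f=0$. Sum over the unobserved probes. ∎

#### Part 4: The second and third rows

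Choose
$$M=\lfloor K/8\rfloor,\qquad\lambda=\log(30M). \tag{9}$$
Since $K_*\le K\le n/\log n$, the chain has mass at most $1/2$. Put the remaining mass at a point whose coordinates all lie in the last bin.

By (8) and Markov's inequality, with probability at least $3/4$, both $\mathcal E$ and $\sum_en_e\le60M\lambda$ hold. On this event, (7) and the Cauchy–Schwarz inequality give $\tau^2\ge M/(15\lambda)$ for paths. For the doubling chain, (7) gives $\tau^2\ge4^{M-1}/(60M\lambda)$.

A normal variable satisfies $|\Delta|\ge|\xi|+\tau$ with probability at least $0.15$. So with probability at least $1/10$, the event $\mathcal E$ holds and
$$
\Delta^2\ge
\begin{cases}
cK/\log K,&\text{plain path},\\
c(K/\log K+K^{2-2s}),&\text{shifted path},\\
e^{cK},&\text{doubling chain}.
\end{cases}\tag{10}
$$
Apply Lemma 3 to the shifted path when $p=2$ and to the doubling chain when $p\ge3$. The worst-case risk is at least the Bayes risk, which proves the remaining bounds. ∎

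## Appendix E. Proof of Theorem 2

For the upper bounds, apply Theorem 1 with $\beta=\infty$. In the four cases, take $K$ of order $n^{1/(2s+1)}$, $(n\log n)^{1/(2s+2)}$, $n^{1/3}$ and $c\log n$, with $c$ small in the last. For $p=1$, the lower bound is the classical minimax bound [18].

For the other lower bounds we need a design that defeats all levels at once. Given $K_0=2^{J_0}$, we place chains of total mass at most $1/2$ away from the last bin of that level. We split the remaining mass equally between two points whose first coordinates are $1-1/K_0$ and $1-1/(2K_0)$. Their other coordinates equal $1-1/K_0$.

Take $f(x)=K_0^{-s}\psi(K_0x_1)$ on the last bin. If $\hat J\le J_0$, the two points lie in one cell, while the values of $f$ differ by $K_0^{-s}/2$. Hence
$$\|\hat f-f\|_\mu^2\ge K_0^{-2s}/32\qquad\text{whenever }\hat J\le J_0. \tag{11}$$

*Case $p=2$, $s>1/2$.* Take $K_0\asymp(n\log n)^{1/(2s+2)}$ and one plain path at that level, with parameters (9). With probability at least $1/10$, (10) holds together with $\mathcal E$. By (11) and Lemma 3, whatever level is selected, the posterior expected loss is then at least
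$$c\min\{K_0^{-2s},\,K_0^2/(n\log K_0)\}\asymp(n\log n)^{-s/(s+1)}.$$

*Case $p\ge3$.* Use a doubling chain with parameters (9) and $K_0\asymp\log n$, large enough that $e^{cK_0}\ge n$ in (10). The same argument gives $c(\log n)^{-2s}$.

*Case $p=2$, $s\le1/2$.* A shifted path acts at only one level, so we use several. Take powers of two $K_0\asymp n^{1/3}$ and $K_1\asymp n^{1/2}$. For each power of two $K$ with $K_0<K<K_1$, use a shifted path with
$$M_K=\lfloor\sqrt{KK_0}/50\rfloor,\qquad\lambda=n^{1/4}.$$
Add a plain path at resolution $K_1$ with parameters (9).

The total mass of these chains tends to zero. Their lengths sum to at most $0.15+0.25+o(1)$. For large $n$ they therefore fit in disjoint intervals that are unions of level-$J_0$ bins and avoid the last one.

On the interval of the chain at resolution $K$, put $f_1(x)=K^{-s}\psi(Kx)$. Define $f_1$ on the last bin as above, let it vanish elsewhere, and put $f_2=0$. The pieces are nonnegative and vanish at their endpoints, so (A2) holds.

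For a binomial count with mean $\lambda$, we have $\mathbb E[1/n_e;n_e\ge1]\le2/\lambda$. For the shifted path at resolution $K$, (7) and Chebyshev's inequality give
$$\mathbb P\{\mathcal E,\ |\Delta|<M_KK^{-s}/4\}\le\frac{64K^{2s}}{\lambda M_K}=O(n^{-1/6}).$$
There are $O(\log n)$ shifted paths. By (8), with probability tending to one, all of them satisfy $\mathcal E$ and $|\Delta|\ge M_KK^{-s}/4$. With probability at least $1/20$, the plain path also satisfies $\mathcal E$ and (10). On this event there are three possibilities.

- If $2^{\hat J}\le K_0$, then (11) gives a loss of at least $cn^{-2s/3}$.
- If $K_0<K=2^{\hat J}<K_1$, Lemma 3 gives a posterior expected loss of at least $cM_K^3K^{-2s}/n\ge cK_0^{3-2s}/n\asymp n^{-2s/3}$.
- If $2^{\hat J}\ge K_1$, Lemma 3 gives at least $cK_1^2/(n\log K_1)\asymp1/\log n$.

Each bound is at least $cn^{-2s/3}$. ∎

## Appendix F. Proof of Theorem 3

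#### Part 1: The designs

For each $M=2,4,8,\dots$, divide $[1/M,2/M)$ into $3M-1$ equal intervals $I_e$, indexed by $e\in E_M$. Let $I_e^\circ$ be the middle third of $I_e$. Its length is $w_M\asymp M^{-2}$. Put
$$A_{j,l}=\bigcup_{e:\,e_j=l}I_e^\circ.$$
For a triple of labels $e$, let $\nu_e$ be the uniform law on $A_{1,e_1}\times A_{2,e_2}\times A_{3,e_3}$. Distinct triples give disjoint boxes, each of volume at least $w_M^3$.

Let $t=(M,0,0)$ and $t'=(0,M-1,M-1)$. Define the positive measure
$$\nu^{(M)}=\sum_{e\in E_M}\nu_e+2^{-M}\big(\nu_t+\nu_{t'}-\nu_{(0,0,0)}-\nu_{(M,M-1,M-1)}\big).$$
The bracket has zero marginals. So each marginal of $w_M\nu^{(M)}$ is Lebesgue measure on $\bigcup_eI_e^\circ$.

The first design is $\sum_Mw_M\nu^{(M)}$ plus the image under $x\mapsto(x,x,x)$ of Lebesgue measure outside all the middle thirds. Its marginals are uniform. The second design is the normalization of $\sum_Mw_M^3\nu^{(M)}$, which has a bounded density.

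Both designs satisfy
$$\mu\ge cM^{-6}\nu_e\quad(e\in E_M),\qquad\mu\ge cM^{-6}2^{-M}\nu_t. \tag{12}$$
Both give mass at most $C2^{-M}$ to the boxes $t$ and $t'$.

Choose the power of two $M\in(n^{a/8}/2,\,n^{a/8}]$, and write $K=K_n$. With probability tending to one, these two boxes contain no observation.

#### Part 2: The prediction on box $t$ is determined by the data

Independently of the sample, draw independent points $U_{j,l}$ uniformly from $A_{j,l}$. Put $Z_e=(U_{1,e_1},U_{2,e_2},U_{3,e_3})$, which has law $\nu_e$.

For $e\in E_M$, (2) and (12) give $\mathbb P\{v(Z_e)=\infty\}\le CM^6K/n$. The identities (6) hold for every additive function, with the $U_{j,l}$ in place of the grid points. They show that $b(Z_t)$ is a linear combination of the $b(Z_e)$, $e\in E_M$. Hence
$$\mathbb P\{v(Z_t)=\infty\}\le CM^7K/n\le Cn^{-a/8}\to0.$$

#### Part 3: Its variance is exponentially large

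Let $\chi_e\in V_J$ be the sum of the basis functions supported in $I_e$. Then $|\chi_e|\le C$ and $\chi_e=0$ outside $I_e$. For large $n$ we have $L/K\le w_M$, so $\chi_e=1$ on $I_e^\circ$.

Put $\gamma_0=0$ and $\gamma_i=2^{i-1}$ for $i\ge1$, and define $g\in\mathcal F_K$ by
$$g(x)=\sum_{e\in E_M}\big[\gamma_{e_1}\chi_e(x_1)-\gamma_{e_2}\chi_e(x_2)-\gamma_{e_3}\chi_e(x_3)\big].$$
For $e\in E_M$, the number $\gamma_{e_1}-\gamma_{e_2}-\gamma_{e_3}$ is $1$ if $e=(1,0,0)$ and $0$ otherwise.

Thus $g$ is $0$ or $1$ on the boxes $e\in E_M$. It equals $\chi_{(1,0,0)}$ on the diagonal, and it vanishes on the boxes belonging to other values of $M$. On box $t$ it equals $2^{M-1}$. By (1) and Part 2, with probability tending to one,
$$4^{M-1}/(Cn)\le v(Z_t)<\infty.$$

On this event, given the design points and $Z_t$, the value $\hat f(Z_t)$ is normal with variance $v(Z_t)$. Whatever its mean, the conditional probability that $|\hat f(Z_t)-f(Z_t)|^2\le3^M$ is at most $C\sqrt n\,(3/4)^{M/2}$, which tends to zero.

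By Markov's inequality, with probability tending to one the squared error exceeds $3^M$ on a set of $\nu_t$-measure at least $1/2$. Then (12) gives
$$\|\hat f-f\|_\mu^2\ge cM^{-6}(3/2)^M\ge\exp(n^{a/9})$$
for large $n$. ∎
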